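# Sharp Rates for Inexact Accelerated Alternating Minimization of the Total Variation

Claude

*Autonomous unpublished manuscript*

**Abstract** Chambolle, Tan and Vaiter compute the proximity operator of the total variation by accelerated alternating minimization over even and odd squares of pixels. In practice they replace each minimization with $K$ descent steps, and they leave the analysis of this variant open. We show that its mean squared error after $k$ sweeps, in the worst case over gray or color images of all sizes, has exact order $k^{-2}+2^{-K}k^{-1}$. No overrelaxation parameters in $[0,1]$ do better. The usual ones attain this order, after a slight damping for one of the two natural warm starts. We also find the sharp time scale for the Huber total variation. The upper bounds depend on the geometry of the splitting: on a single coercive convex problem in four variables, the same method can diverge for every $K\ge3$.

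**Keywords** Alternating minimizations · Inexact accelerated methods · Warm starts · Lower bounds · Total variation minimization

## 1 Introduction

This paper concerns the cost of solving the subproblems of an accelerated alternating minimization only approximately. For two blocks with a quadratic coupling, exact minimizations and an overrelaxation of the second block give the rate $O(1/k^2)$ [4], and an accelerated linear rate for strongly convex objectives [5]. For color images, Chambolle, Tan and Vaiter [5] use a cheaper variant, called AAMM-inexact, in which each minimization is replaced with $K$ descent steps. They report that it is very slow for $K=1$, but about as fast as the exact method for $K=5$. Their conclusion asks for an analysis.

We give matching upper and lower bounds on their own application, the even/odd splitting of the total variation. With regularization parameter $\lambda$, the best error per pixel that can be guaranteed after $k$ sweeps, uniformly in the size of the image, is of order

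$$\lambda^2\Big(\frac1{k^2}+\frac mk\Big),\qquad m:=\frac1{2^K-1}.$$

Thus the acceleration lasts for about $2^K$ sweeps and is then lost. For the Huber variant, with inverse condition number $\gamma\le1/2$, the number of sweeps needed to divide the error by a large constant is of order $\gamma^{-1/2}+m/\gamma$. The lower bounds hold for all overrelaxation parameters in $[0,1]$, even adaptive ones. The upper bounds hold for the usual parameters if the inner loops start from the last iterates. If the second loop starts from the extrapolated point, we need to divide these parameters by $1+m/2$. Without this correction we obtain the sharp order only in the accelerated regime.

The closest earlier results are those on inexact accelerated schemes [1, 11, 13] and on inexact two-block methods [7, 9], whose bounds are expressed through the sizes of the errors. Here the a priori error is of order $2^{-K}\lambda$ per pixel, for which the estimate of [11] is of order $\lambda^2(k^{-1}+2^{-K}k)^2$. This certifies acceleration only up to $k\approx2^{K/2}$, and does not tend to zero. For arbitrary oracle errors, some accumulation is unavoidable in fast methods [8]. Fixed numbers of warm-started inner steps have been analyzed for nested primal-dual methods [3, 6], without inertia or with a summability condition on it.

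The new ingredient concerns the *direction* of the error. We prove that on each square it acts as a friction, whether or not the constraints are active. The energy estimates then follow the pattern of [2, 4, 5]. The mechanical reading of overrelaxation is borrowed from [12], and the use of a discrete Laplacian and of finite propagation speed in lower bounds is classical [10].

Section 2 derives the descent rules, and Sects. 3 and 4 the upper bounds. The lower bounds are in Sect. 5. Section 6 shows that for general convex functions, convergence can fail as soon as $K\ge3$. Section 7 returns to the experiments of [5]. The geometric lemma behind the friction is proved in the Appendix.

### 1.1 The Problem

We consider, in Euclidean spaces, the problem

$$\min_{x,y}\ \mathcal E(x,y):=f(x)+g(y)+\tfrac12\|Ax+By-u^\dagger\|^2, \tag{1}$$

where $f,g$ are convex, proper and lower semicontinuous. We fix a minimizer $(x^*,y^*)$. The metrics $M=\|A\|^2I-A^*A$ and $N=\|B\|^2I-B^*B$ make the following updates explicit proximal gradient steps:

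$$\hat x_j=\arg\min_x\ f(x)+\tfrac12\|Ax+B\bar y^k-u^\dagger\|^2+\tfrac12\|x-\hat x_{j-1}\|_M^2, \tag{2}$$

$$\hat y_j=\arg\min_y\ g(y)+\tfrac12\|Ax^{k+1}+By-u^\dagger\|^2+\tfrac12\|y-\hat y_{j-1}\|_N^2. \tag{3}$$

> **Algorithm 1** Inexact accelerated alternating minimizations
>
> Input: $K\ge1$, parameters $\beta_k\in[0,1]$, a point $(x^0,y^0)$. Let $y^{-1}=y^0$.
>
> For $k\ge0$, perform the following *sweep*:
>
> 1. Let $\bar y^k=y^k+\beta_k(y^k-y^{k-1})$.
> 2. From $\hat x_0=x^k$, apply (2) for $j=1,\dots,K$, and let $x^{k+1}=\hat x_K$.
> 3. From $\hat y_0=\tilde y^k$, apply (3) for $j=1,\dots,K$, and let $y^{k+1}=\hat y_K$.

We treat both the *plain start* $\tilde y^k=y^k$ and the *extrapolated start* $\tilde y^k=\bar y^k$. The description in [5, Sect. 7.4.1] suggests the latter. We write $G_k=\mathcal E(x^k,y^k)-\mathcal E(x^*,y^*)$.

### 1.2 Main Assumptions

Except in Sects. 2.1 and 6, we work in the setting of [5, Sect. 7]. Images are defined on $\Omega=\{1,\dots,n\}^2$, $n\ge3$, with values in $\mathbb R^\nu$ for any $\nu\ge1$. A *square* is a set $S=(i,j)+\{0,1\}^2\subset\Omega$ with $i,j$ both even or both odd. Squares of the same parity are disjoint.

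The vector $D_Su\in\mathbb R^{4\nu}$ collects the forward differences of $u$ along the four sides of $S$. With $|\cdot|$ the Euclidean norm, let

$$J_\varepsilon(u)=\sum_S\ \max_{|\xi|\le\sqrt2}\Big(\langle\xi,D_Su\rangle-\tfrac\varepsilon2|\xi|^2\Big).$$

This is the discrete total variation if $\varepsilon=0$, and its Huber variant if $\varepsilon>0$. We look for the minimizer $u^*$ of $J_\varepsilon(u)+\|u-u^\dagger\|^2/(2\lambda)$, and we set $\gamma=\varepsilon/(4\lambda)$.

The dual problem has the form (1). The variable $x=(x_S)$ is indexed by the even squares, and $Ax=\sum_SD_S^*x_S$. One has $f(x)=2\gamma\|x\|^2$ if all $|x_S|\le\sqrt2\lambda$, and $f(x)=+\infty$ otherwise. The odd squares define $y,B,g$ in the same way. We start from $x^0=y^0=0$, and the current image is $u^k=u^\dagger-Ax^k-By^k$.

The eigenvalues of $D_SD_S^*$ are $0$, $2$ and $4$. On each square, (2) therefore reads

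$$\hat x_j=\Pi\Big(\frac{M\hat x_{j-1}+D_S(u^\dagger-B\bar y^k)}{4+4\gamma}\Big), \tag{4}$$

where $\Pi$ is the projection onto the centered ball of radius $\sqrt2\lambda$. The formula for (3) is analogous.

The iterates stay in the ranges of the operators $D_S$. Projecting a minimizer onto these ranges gives another minimizer, so we restrict all dual variables to them. Then $M=2P$, where $P$ is the orthogonal projection onto the eigenspace of $A^*A$ for the eigenvalue $2$. In particular,

$$M\le A^*A\le4I,\qquad N\le B^*B\le 4I.$$

Let $R_k^2=\|A(x^k-x^*)\|^2+\|B(y^k-y^*)\|^2$. There are at most $n^2/4$ squares of each parity. Together with the optimality of $(x^*,y^*)$, this gives

$$\|By^*\|^2\le2\lambda^2n^2,\qquad R_k^2\le16\lambda^2n^2,\qquad G_k\ge\tfrac12\|u^k-u^*\|^2+\tfrac\gamma2R_k^2. \tag{5}$$

## 2 Sufficient Descent Rules

### 2.1 General Updates

Consider one sweep on any problem of the form (1). Let $d=\hat x_K-\hat x_{K-1}$ and $d'=\hat y_K-\hat y_{K-1}$ be the last inner steps. With $r=Ax^{k+1}+By^{k+1}-u^\dagger$ and $c=B(y^{k+1}-\bar y^k)$, the optimality conditions are

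$$-A^*(r-c)-Md\in\partial f(x^{k+1}),\qquad -B^*r-Nd'\in\partial g(y^{k+1}).$$

Given $(x,y)$, let $a=A(x-x^{k+1})$ and $b=B(y-y^{k+1})$. Adding the two subgradient inequalities and expanding the quadratic term, we get

$$\mathcal E(x,y)\ge\mathcal E(x^{k+1},y^{k+1})+\langle c,a\rangle+\tfrac12\|a+b\|^2+\langle d,x^{k+1}-x\rangle_M+\langle d',y^{k+1}-y\rangle_N.$$

Since $2\langle c,a\rangle+\|a+b\|^2=\|a+b+c\|^2+\|b\|^2-\|b+c\|^2$, it follows that

$$\begin{aligned}\mathcal E(x,y)+\tfrac12\|B(y-\bar y^k)\|^2\ge{}&\mathcal E(x^{k+1},y^{k+1})+\tfrac12\|B(y-y^{k+1})\|^2\\&+\langle d,x^{k+1}-x\rangle_M+\langle d',y^{k+1}-y\rangle_N.\end{aligned} \tag{6}$$

Without its last two terms, this is the rule for exact minimizations in [4, 5].

### 2.2 The Error Is a Friction

On a square, the last two terms of (6) are controlled by the following result, proved in the Appendix.

**Lemma 1** *Let $P$ be an orthogonal projection onto a subspace, $\Pi$ the projection onto a ball centered at the origin, $b$ a vector, and $0<\rho<1$. Given any $z_0$, let $z_j=\Pi(\rho Pz_{j-1}+b)$ and $d_j=P(z_j-z_{j-1})$. Then*

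$$\langle d_j,d_K\rangle\ge\rho^{\,j-K}|d_K|^2\qquad\text{for all }1\le j\le K.$$

The iteration (4) has this form, with $\rho=1/(2+2\gamma)\le1/2$. We sum over $j$ and over the squares, and use $\sum_{j=1}^K\rho^{j-K}\ge2^K-1$. This yields

$$\langle d,x^{k+1}-x^k\rangle_M\ge\tfrac1m\|d\|_M^2,\qquad\langle d',y^{k+1}-\tilde y^k\rangle_N\ge\tfrac1m\|d'\|_N^2. \tag{7}$$

Consequently

$$\langle d,x^{k+1}-x\rangle_M\ge\tfrac1m\|d\|_M^2+\langle d,x^k-x\rangle_M\ge-\tfrac m4\|x-x^k\|_M^2,$$

and similarly for $d'$. Hence (6) gives

$$\begin{aligned}\mathcal E(x,y)&+\tfrac12\|B(y-\bar y^k)\|^2+\tfrac m4\big(\|x-x^k\|_M^2+\|y-\tilde y^k\|_N^2\big)\\&\ge\mathcal E(x^{k+1},y^{k+1})+\tfrac12\|B(y-y^{k+1})\|^2.\end{aligned} \tag{8}$$

### 2.3 The Main Inequalities

Let $w^k=B(y^k-y^*)$ and $v^k=B(y^k-y^{k-1})$. As in [2], we take $t\ge1$, apply (8) at the point $\frac1t(x^*,y^*)+(1-\frac1t)(x^k,y^k)$, and multiply by $t^2$. By convexity of $\mathcal E$,

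$$\begin{aligned}t^2G_{k+1}+\tfrac12\|w^{k+1}+(t-1)v^{k+1}\|^2\le{}&t(t-1)G_k+\tfrac12\|w^k+t\beta_kv^k\|^2\\&+\tfrac m4\|x^k-x^*\|_M^2\\&+\tfrac m4\|y^k-y^*+t(\tilde y^k-y^k)\|_N^2.\end{aligned} \tag{9}$$

The last term is at most $\frac m4\|w^k\|^2$ for the plain start, and at most $\frac m4\|w^k+t\beta_kv^k\|^2$ for the extrapolated start. To treat both at once, we let

$$\chi=1\quad\text{(plain start)},\qquad\chi=1+\tfrac m2\quad\text{(extrapolated start)}.$$

Suppose that $t\chi\beta_k=\sigma s$, with $s\ge0$ and $\sigma\in[0,1]$. The convexity of the squared norm gives

$$\chi\|w^k+t\beta_kv^k\|^2\le\sigma\|w^k+sv^k\|^2+(\chi-\sigma)\|w^k\|^2.$$

For both starts, we conclude that

$$\begin{aligned}t^2G_{k+1}&+\tfrac12\|w^{k+1}+(t-1)v^{k+1}\|^2\\&\le t(t-1)G_k+\tfrac\sigma2\|w^k+sv^k\|^2+\tfrac{1-\sigma}2\|w^k\|^2+\tfrac m4R_k^2.\end{aligned} \tag{10}$$

## 3 The Nonstrongly Convex Case

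Let $t_0=0$ and $t_{k+1}=(1+\sqrt{1+4t_k^2})/2$. Then $t_{k+1}(t_{k+1}-1)=t_k^2$, and $t_k\ge(k+1)/2$ for $k\ge1$. The usual parameters [2] are $\beta_0^{\rm F}=0$ and $\beta_k^{\rm F}=(t_k-1)/t_{k+1}$ for $k\ge1$. We set

$$V_k=t_k^2G_k+\tfrac12\|w^k+(t_k-1)v^k\|^2.$$

Since $v^0=0$, (5) gives $V_0\le\lambda^2n^2$.

If $\beta_k=\beta_k^{\rm F}/\chi$, we use (10) with $t=t_{k+1}$, $\sigma=1$ and $s=t_k-1$ (or $s=0$ when $k=0$). Together with (5), it yields

$$V_{k+1}\le V_k+4m\lambda^2n^2.$$

If the start is extrapolated and $\beta_k=\beta_k^{\rm F}$, then (9) gives instead $V_{k+1}\le(1+\frac m2)V_k+4m\lambda^2n^2$. Iterating these inequalities proves the following result.

**Theorem 1** *In the setting of Sect. 1.2, let $\varepsilon\ge0$, $K\ge1$ and $\beta_k=\beta_k^{\rm F}/\chi$. For both starts, every image and every $k\ge1$,*

$$\frac{\|u^k-u^*\|^2}{2n^2}\le\frac{G_k}{n^2}\le\lambda^2\Big(\frac4{(k+1)^2}+\frac{16\,m}{k+1}\Big).$$

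*For the extrapolated start with $\beta_k=\beta_k^{\rm F}$, the same holds with the right-hand side multiplied by $e^{mk/2}$.*

## 4 The Strongly Convex Case

We now assume $\gamma>0$ and take a constant parameter, given by $\chi\beta_k=1-\kappa$ with $0<\kappa\le1$. In (10) we choose

$$t=\max\Big\{\frac2\kappa,\frac{2\kappa+m}\gamma\Big\},\qquad s=t-1,\qquad\sigma=\frac{t(1-\kappa)}{t-1}. \tag{11}$$

Since $t\kappa\ge2$, we have $1-\kappa\le\sigma\le1-1/t$. By (5),

$$\tfrac{1-\sigma}2\|w^k\|^2+\tfrac m4R_k^2\le\tfrac{2\kappa+m}4R_k^2\le\tfrac t2G_k.$$

Hence $W_k=t^2G_k+\frac12\|w^k+(t-1)v^k\|^2$ satisfies $W_{k+1}\le(1-\frac1{2t})W_k$. Moreover $t^2\ge4/\gamma$, so that $W_0\le(t^2+1/\gamma)G_0\le\frac54t^2G_0$. We have proved:

**Theorem 2** *In the setting of Sect. 1.2, let $\gamma>0$, $K\ge1$ and $\beta_k=(1-\kappa)/\chi$ with $0<\kappa\le1$. For both starts and every image,*

$$G_k\le\tfrac54\Big(1-\frac1{2t}\Big)^kG_0,$$

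*where $t$ is given by (11). If $\gamma\le1$ and $\kappa=\sqrt\gamma$, then*

$$t=\frac2{\sqrt\gamma}+\frac m\gamma. \tag{12}$$

*Remark* Any $\kappa$ comparable to $\sqrt\gamma$ gives a value of $t$ comparable to (12). The stationary parameter of [5, Algorithm 1] satisfies $1-\beta\sim2\sqrt{2\gamma}$ as $\gamma\to0$. For small $\gamma$, it is therefore covered without correction for the plain start, and also for the extrapolated start if $m\le\sqrt\gamma$.

## 5 Lower Bounds

We now show that the friction does slow the method down. Fix $\eta\in(0,1/2]$ with $\eta\ge\gamma$, and let

$$T(\eta)=\frac1{\sqrt\eta}+\frac m\eta.$$

Throughout this section $n\ge20\,T(\eta)$, the start is either one, and $(\beta_k)$ is an arbitrary sequence in $[0,1]$. It is enough to treat gray images, since the other channels can be set to zero.

### 5.1 A Family of Images

We first work on $\mathbb Z^2$, where the local formula (4) still makes sense. Define $\omega\in(0,\pi/3]$ by $c:=\cos\omega=1-\eta$. Let $\mathbf e\in\mathbb R^4$ equal $1$ on the two sides of a square parallel to the first axis, and $0$ on the other two. For $S=(i,j)+\{0,1\}^2$, set

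$$\zeta_S=\tfrac\lambda8\cos(\omega i)\,\mathbf e.$$

The image $D_S^*\mathbf e$ equals $-1$ on the two pixels of $S$ with first coordinate $i$, and $+1$ on the other two. The even and odd parts of $\zeta$ therefore satisfy

$$A^*A\zeta^e=2\zeta^e,\quad B^*B\zeta^o=2\zeta^o,\quad A^*B\zeta^o=-2c\,\zeta^e,\quad B^*A\zeta^e=-2c\,\zeta^o. \tag{13}$$

Let $u^*=(2\gamma/\eta)(A\zeta^e+B\zeta^o)$, so that $D_Su^*=4\gamma\zeta_S$ for every square. We take as datum

$$u^\dagger=u^*+\sum_SD_S^*\zeta_S.$$

On $\Omega$ we use the same formula, with $u^*$ restricted to $\Omega$ and the sum restricted to the squares contained in $\Omega$. The two data coincide except on the border pixels of $\Omega$, and $|u^\dagger|\le\lambda$. The relations $D_Su^*=4\gamma\zeta_S$ are the optimality conditions of (1). Hence $\zeta$ is a dual solution on $\Omega$, and $u^*$ is the denoised image.

### 5.2 A Scalar Recursion

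Run the algorithm on $\mathbb Z^2$, omitting the projections $\Pi$ for the moment. By (13),

$$x^k=(1-X_k)\zeta^e,\qquad y^k=(1-Y_k)\zeta^o,\qquad X_0=Y_0=1.$$

With $\rho=1/(2+2\gamma)$, the inner steps become

$$\hat X_j=\rho(\hat X_{j-1}+c\bar Y_k),\qquad\hat Y_j=\rho(\hat Y_{j-1}+cX_{k+1}).$$

This is Algorithm 1, with the metrics $M=N=1$, for the energy

$$E(X,Y)=\gamma(X^2+Y^2)+\tfrac12(X^2+Y^2-2cXY).$$

This energy has the form (1), where $A,B$ are unit vectors with scalar product $-c$. The proof of (6) does not depend on the choice of the metrics, so (6) applies.

The steps of each inner loop form a geometric sequence of ratio $\rho$. Thus

$$d=m'(X_{k+1}-X_k),\qquad d'=m'(Y_{k+1}-\tilde Y_k),\qquad\frac1{m'}:=\sum_{j=0}^{K-1}\rho^{-j}\le\frac{(1+\gamma)^K}m.$$

Let $\delta_k=Y_k-Y_{k-1}$. Since $0\le\beta_k\le1$, both starts satisfy $d'\delta_{k+1}\ge\frac{m'}2(\delta_{k+1}^2-\delta_k^2)$. We apply (6) at the point $(X_k,Y_k)$ and sum over the sweeps:

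$$E(X_k,Y_k)+\tfrac{1+m'}2\delta_k^2+m'\sum_{l<k}(X_{l+1}-X_l)^2\le E(1,1)=2\gamma+\eta\le3\eta. \tag{14}$$

As $E(X,Y)\ge(\gamma+\eta/2)(X^2+Y^2)$, we first deduce that $X_k^2+Y_k^2\le2$, and so $|\bar Y_k|\le3\sqrt2$. The inner loops are monotone, so all inner values are bounded by $3\sqrt2$. Since $1+3\sqrt2<8$, all inner iterates satisfy the constraints. Omitting $\Pi$ has therefore changed nothing.

Next, (14) and the Cauchy–Schwarz inequality give

$$|Y_k-1|\le k\sqrt{6\eta},\qquad|X_k-1|\le\sqrt{3\eta k/m'}.$$

Let $k\le T(\eta)/72$. There are two cases.

- If $m\le\sqrt\eta$, then $k\le1/(36\sqrt\eta)$, and $Y_k\ge1/2$.
- If $m>\sqrt\eta$, then $\gamma K\le\eta/m\le1$, so $m'\ge m/3$. Also $k\le m/(36\eta)$, and $X_k\ge1/2$.

In both cases,

$$\max\{X_k,Y_k\}\ge\tfrac12. \tag{15}$$

### 5.3 Back to the Finite Grid

Call $\min\{i-1,j-1,n-1-i,n-1-j\}$ the *depth* of the square $(i,j)+\{0,1\}^2$. An inner loop on a square uses only its own variable, the datum on its pixels, and the variables of its four neighbors. By induction, after $h$ half-sweeps the runs on $\Omega$ and on $\mathbb Z^2$ agree on the squares of depth at least $h$. On the squares of depth at least $2k+1$, we thus have

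$$u^k-u^*=X_kA\zeta^e+Y_kB\zeta^o.$$

The mean of this image over an even square is $\frac\lambda8Y_k\sin\omega\sin(\omega i)$. Over an odd square, it is the same expression with $X_k$ in place of $Y_k$. Since $\sin^2\omega\ge\eta$, (15) shows that for one of the two parities, all these squares satisfy

$$\sum_{p\in S}|u^k_p-u^*_p|^2\ge\frac{\lambda^2\eta}{64}\sin^2(\omega i).$$

For this parity, $i$ and $j$ each run through a progression of step $2$ and length $L\ge(n-4k-4)/2\ge2n/5$. In particular $L\ge2/\sqrt\eta$. Summing a geometric series, and using $\sin2\omega\ge\sqrt\eta$, we get

$$\sum_i\sin^2(\omega i)\ge\frac L2-\frac1{2\sin2\omega}\ge\frac L4.$$

The squares are disjoint, and so

$$\|u^k-u^*\|^2\ge\frac{\lambda^2\eta L^2}{256}\ge\frac{\lambda^2\eta\,n^2}{1600}\qquad\text{for all }k\le\frac{T(\eta)}{72}. \tag{16}$$

It remains to choose $\eta$. If $\gamma=0$ and $k\ge1$ is given, we solve $T(\eta)=72k$, which is possible because $T(1/2)<4$. Then $\eta\ge\max\{(72k)^{-2},m/(72k)\}$.

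If $0<\gamma\le1/2$, we take $\eta=\gamma$ and $n\ge40/\gamma\ge20\,T(\gamma)$. The image $\sum_{S\subset\Omega}D_S^*\zeta_S$ is bounded by $\lambda/4$ on the border pixels, of which there are at most $4n$. Elsewhere it is bounded by $\frac\lambda8\sqrt{2\gamma}$. The constraints are inactive at $\zeta$, so

$$G_0=\tfrac12\Big\|\sum_{S\subset\Omega}D_S^*\zeta_S\Big\|^2+2\gamma\sum_{S\subset\Omega}|\zeta_S|^2\le\lambda^2\Big(\frac{\gamma n^2}{64}+\frac n8+\frac{\gamma n^2}{32}\Big)\le\frac{\gamma\lambda^2n^2}4.$$

Combining these estimates with (16) and (5), we obtain:

**Theorem 3** *In the setting of Sect. 1.2, let $K\ge1$. In each of the two cases below there is an image with $|u^\dagger|\le\lambda$ for which the stated bound holds, for both starts and all sequences $(\beta_k)$ in $[0,1]$.*

*(a) If $\varepsilon=0$, $k\ge1$ and $n\ge1440k$, then, with an absolute constant $c_0>0$,*

$$\frac{\|u^k-u^*\|^2}{n^2}\ge c_0\lambda^2\Big(\frac1{k^2}+\frac mk\Big).$$

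*(b) If $0<\gamma\le1/2$ and $n\ge40/\gamma$, then*

$$G_k\ge\frac{G_0}{800}\qquad\text{for all }k\le\frac1{72}\Big(\frac1{\sqrt\gamma}+\frac m\gamma\Big).$$

The image in (a) depends on $k$ and $K$, but not on $(\beta_k)$. Adaptive rules, and restarts that set $\beta_k=0$, are therefore covered.

Theorems 1–3 determine how many inner steps are needed. To guarantee an error $O(\lambda^2/k^2)$ per pixel at sweep $k$, for all image sizes, it is necessary and sufficient that

$$K\ge\log_2k-O(1).$$

To keep the time scale $O(\gamma^{-1/2})$ as $\gamma\to0$, it is necessary and sufficient that

$$K\ge\tfrac12\log_2(1/\gamma)-O(1).$$

The thresholds $K\ge\log_2(k+1)$ and $K\ge\log_2(1+\gamma^{-1/2})$ suffice for both starts even without the correction $\chi$.

In terms of total work, guaranteeing a root mean square error $\delta\ll\lambda$ takes a number of sweeps of order $\lambda/\delta+2^{-K}(\lambda/\delta)^2$. With the best $K$, the number of inner steps is of order $(\lambda/\delta)\log(\lambda/\delta)$. Overrelaxing both blocks, with one inner step, needs only $O(\lambda/\delta)$ steps by [5, Theorem 2]. The memory saved by Algorithm 1 thus costs a logarithmic factor in the worst case.

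## 6 General Convex Functions: A Toy Model

We return to the general problem (1), and ask whether the error is still a friction.

For $K\le2$ it is, in the sense that (7) holds with $1$ in place of $m$. This is trivial for $K=1$. For $K=2$, the vectors $-M(\hat x_j-\hat x_{j-1})$, $j=1,2$, are subgradients of the same convex function at the points $\hat x_j$. Monotonicity gives $\langle\hat x_1-\hat x_0,d\rangle_M\ge\|d\|_M^2$, and the same argument applies to $d'$.

Inequalities (8) and (9) then hold with $1$ in place of $m$. For the plain start, (8) at $(x^k,y^k)$ shows that $G_k+\frac12\|v^k\|^2$ is nonincreasing. If $\mathcal E$ is coercive and $G_0<\infty$, the iterates are bounded. With $\beta_k=\beta_k^{\rm F}$, (9) gives $V_{k+1}\le V_k+C$, and hence $G_k=O(1/k)$.

For $K\ge3$ we give a counterexample. Fix $0<\rho\le1/2$, and let

$$M=\operatorname{diag}(\rho,\rho/64,0),\qquad A=(I-M)^{1/2},\qquad p=(1,320,321).$$

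Let $H$ be the half-space of $\mathbb R^3$ through the origin with outer normal $(1,1,-1)$. Its boundary contains $p$. We consider

$$\min_{x\in H,\ y\in\mathbb R}\ \mu|y|+\tfrac12\|A(x+yp)\|^2,\qquad\mu\ge0. \tag{17}$$

For $\mu>0$ this problem is coercive, and its only minimizer is $0$. Here $N=0$, so the minimization in $y$ is exact and the two starts coincide.

**The inner loop.** In the variable $z_j=\hat x_j+\bar y^kp$, the step (2) reads $z_j=\Pi_H(Mz_{j-1})$. Let $\mathcal C=\{(-a,b,0):a,b\ge0\}$, $\alpha=\|Ap\|^{-2}$ and $\theta=\alpha\rho^K/4<1$. We claim that for $K\ge3$ and $s\ge0$,

$$z_0\in\mathcal C+sp\quad\Longrightarrow\quad z_K\in\mathcal C\ \text{ and }\ -\alpha\langle Ap,Az_K\rangle\ge\theta s. \tag{18}$$

Write $z_0=(-a,64b,0)+sp$ with $a,b\ge0$, so that $Mz_0=\rho(s-a,5s+b,0)$. Let $-a'$ and $b'$ be the first two coordinates of $z_1$.

- If $a\ge6s+b$, the projection is inactive, and $a'=\rho(a-s)\ge\rho(5s+b)=b'$.
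- Otherwise, $a'=\rho\big(s+\frac{2a+b}3\big)$ and $b'=\rho\big(3s+\frac{a+2b}3\big)$.

In both cases $a'\ge\rho s$ and $0\le b'\le3a'$. The points $M^jz_1=\rho^j(-a',64^{-j}b',0)$, $j\ge1$, then lie in $H$. Hence $z_K=M^{K-1}z_1\in\mathcal C$, and

$$-\langle Ap,Az_K\rangle\ge\rho^{K-1}a'\Big(\frac12-\frac{960}{64^{K-1}}\Big)\ge\frac{\rho^Ks}4.$$

This proves (18). The error now pushes $y$ forward instead of holding it back.

**The outer loop.** Assume $\beta_k\to1$, and start from $(x^0,y^0)=(p,0)$. Set $e^0=0$, $s_0=1$, $\delta_0=0$ and, for $k\ge1$,

$$e^k=x^k+\bar y^{k-1}p,\quad s_k=\bar y^k-\bar y^{k-1},\quad h_k=-\alpha\langle Ap,Ae^k\rangle,\quad\delta_k=y^k-y^{k-1}.$$

In sweep $k$, the inner loop goes from $z_0=e^k+s_kp$ to $z_K=e^{k+1}$. By (18), $h_{k+1}\ge\theta s_k$ as long as $s_0,\dots,s_k\ge0$. The point $y^{k+1}$ is the soft thresholding of $\bar y^k+h_{k+1}$ at level $\alpha\mu$.

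If $\mu=0$, then $\delta_{k+1}=\beta_k\delta_k+h_{k+1}$ and $s_{k+1}=h_{k+1}+\beta_{k+1}\delta_{k+1}$. By induction, $s_k$, $\delta_k$ and $y^k$ are positive for all $k\ge1$.

Fix $k_0\ge1$ such that $(1+\theta)\beta_k\ge1+\theta/2$ for all $k\ge k_0$. The first $k_0$ iterates depend continuously on $\mu$. For small $\mu>0$, the following therefore holds at $k=k_0$:

$$s_0,\dots,s_{k-1}\ge0,\qquad y^k>0,\qquad\delta_k\ge8\alpha\mu/\theta. \tag{19}$$

Suppose that (19) holds at some $k\ge k_0$. Then $h_k\ge0$ and $y^k=\bar y^{k-1}+h_k-\alpha\mu$. Hence $s_k\ge\beta_k\delta_k-\alpha\mu>0$, and

$$\delta_{k+1}\ge\beta_k\delta_k+h_{k+1}-\alpha\mu\ge(1+\theta)(\beta_k\delta_k-\alpha\mu)\ge(1+\tfrac\theta4)\delta_k.$$

So (19) propagates, and $y^k$ grows at least geometrically. Dividing all iterates by $\mu$ gives the run for the weight $1$, started from $(p/\mu,0)$. We have proved:

**Theorem 4** *(a) Let $K\le2$, with the plain start and $\beta_k=\beta_k^{\rm F}$. Then $G_k=O(1/k)$ on every coercive problem (1), from every point of finite energy.*

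*(b) Consider (17) with $\mu=1$ and any $0<\rho\le1/2$. Let $K\ge3$ and $\beta_k\to1$. For both starts and all sufficiently large $R$, the run from $(Rp,0)$ satisfies $G_k\to\infty$ at least geometrically.*

As $\rho\to0$, the matrix $A$ tends to the identity. Good conditioning of the subproblems therefore cannot replace Lemma 1.

## 7 Comparison with the Experiments

The table compares the numbers of sweeps reported in [5, Table 1], for $\lambda=30$, with the time scale (12). The last column corresponds to exact minimizations, that is, to $m=0$.

| | | $K=1$ | $K=3$ | $K=5$ | exact |
|---|---|---|---|---|---|
| $\varepsilon=1$ | sweeps in [5] | 174 | 44 | 29 | 27 |
| | time scale (12) | 142 | 39 | 26 | 22 |
| $\varepsilon=0.1$ | sweeps in [5] | 513 | 100 | 58 | 57 |
| | time scale (12) | 1269 | 241 | 108 | 69 |

The threshold $\frac12\log_2(1/\gamma)$ equals $3.5$ and $5.1$ in these two cases, which is consistent with the five or six steps found adequate in [5]. For $\varepsilon=0$, the reported counts for $K=1$ and $K=3$ are 1654 and 271. Their ratio is $6.1$, while the term $m/k$ suggests $7$. These comparisons are only indicative, since our bounds concern the worst image and the experiments stop on a duality gap.

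## 8 Conclusion

On the even/odd splitting, stopping the inner loops after $K$ steps adds a friction of size at most $1/(2^K-1)$. With the parameters of Theorem 1 the method converges for every $K$, but no fixed $K$ preserves the worst-case rates of exact minimization. For general convex functions, three inner steps can already destroy convergence.

One case remains open. For the extrapolated start with the undamped parameters $\beta_k^{\rm F}$, our bounds match only for $k=O(2^K)$. Beyond that range, Theorem 3 shows that acceleration is lost, but we have not proved that the method converges on every image.

## Appendix: A Monotonicity Result

*Proof of Lemma 1.* We may assume that the ball has radius $1$. Let $p_j=Pz_j$, $b'=Pb$ and $r=|b-Pb|$. For $j\ge1$,

$$q_j:=\rho p_{j-1}+b',\qquad\kappa_j:=\max\Big\{1,\sqrt{|q_j|^2+r^2}\Big\},\qquad p_j=q_j/\kappa_j.$$

Both $\kappa_j$ and $|p_j|$ are nondecreasing functions of $|q_j|$.

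This recursion takes place in the span of $p_0$ and $b'$, so we may view it in $\mathbb R^2$. By continuity we may assume that $p_0$ and $b'$ are linearly independent. We choose orthonormal coordinates in which $b'=(|b'|,0)$ and $p_j=(a_j,h_j)$, with $h_0>0$. Then $h_j=\rho h_{j-1}/\kappa_j$ is positive and strictly decreasing.

*Step 1: the sequence $(\kappa_j)$ is nonincreasing, then nondecreasing.* Suppose that $\langle p_j,d_j\rangle\ge0$. Since $q_{j+1}=\kappa_jp_j+\rho d_j$, we get $|q_{j+1}|\ge|q_j|$. Hence $\kappa_{j+1}\ge\kappa_j$ and $|p_{j+1}|\ge|p_j|$, and the latter gives $\langle p_{j+1},d_{j+1}\rangle\ge0$.

If instead $\langle p_j,d_j\rangle<0$ and $j\ge2$, then $|p_j|<|p_{j-1}|$. Hence $|q_j|<|q_{j-1}|$ and $\kappa_j\le\kappa_{j-1}$.

It follows that

$$\kappa_1\ge\dots\ge\kappa_\ell\le\dots\le\kappa_K,$$

where $\ell$ is the first index in $\{1,\dots,K\}$ at which $\kappa_j$ is minimal. It also follows that if $\langle p_K,d_K\rangle<0$, the whole sequence $\kappa_1,\dots,\kappa_K$ is nonincreasing.

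*Step 2: if $\ell>1$ and $\langle p_K,d_K\rangle\ge0$, then $\langle p_{\ell-1},d_K\rangle\le0$.* Write $d_j=(h_{j-1}-h_j)(\sigma_j,-1)$. The recursion gives

$$\rho d_j=b'-(\kappa_j-\rho)p_j,\qquad\kappa_{j+1}d_{j+1}=b'-(\kappa_{j+1}-\rho)p_j. \tag{20}$$

Therefore

$$\sigma_{j+1}-\sigma_j=\frac{|b'|}{h_j}\Big(\frac1{\kappa_{j+1}-\rho}-\frac1{\kappa_j-\rho}\Big),$$

and Step 1 yields $\sigma_K\le\sigma_\ell$. By (20) we also have $\langle b',d_K\rangle=\rho|d_K|^2+(\kappa_K-\rho)\langle p_K,d_K\rangle\ge0$, so that $\sigma_K\ge0$.

Since $\kappa_{\ell-1}>\kappa_\ell$, we have $|p_\ell|\le|p_{\ell-1}|$, and so $\langle p_{\ell-1},d_\ell\rangle\le0$. The affine function $\sigma\mapsto a_{\ell-1}\sigma-h_{\ell-1}$ is thus nonpositive at $\sigma_\ell$. It is negative at $0$, and hence nonpositive at $\sigma_K\in[0,\sigma_\ell]$. This is the claim.

*Step 3: backward induction.* For $1\le j\le K$, set $\pi_j=\langle p_j,d_K\rangle$ and

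$$U_j=(\kappa_K-1)\pi_K-(\kappa_j-1)\pi_j,\qquad Z_j=\langle d_j,d_K\rangle-\rho^{\,j-K}|d_K|^2.$$

From $(\kappa_j-1)p_j=q_j-p_j$ we get $(\kappa_{j+1}-1)p_{j+1}-(\kappa_j-1)p_j=\rho d_j-d_{j+1}$. Taking the scalar product with $d_K$ gives

$$\rho Z_j=U_j+(Z_{j+1}-U_{j+1}). \tag{21}$$

We show that $Z_j\ge U_j\ge0$ for $j=K,\dots,1$. Both quantities vanish for $j=K$. Assume the claim for all indices larger than $j$. Then $\langle d_i,d_K\rangle\ge0$ for $j<i\le K$, which means that $\pi_j\le\pi_{j+1}\le\dots\le\pi_K$. There are three cases.

- If $\pi_K<0$, then $\kappa_j\ge\kappa_K$ by Step 1, and $U_j\ge(\kappa_K-\kappa_j)\pi_K\ge0$.
- If $\pi_K\ge0$ and $j\ge\ell$, then $\kappa_j\le\kappa_K$, and the same inequality holds.
- If $\pi_K\ge0$ and $j<\ell$, then $\pi_j\le\pi_{\ell-1}\le0$ by Step 2, and again $U_j\ge0$.

Now (21) gives $\rho Z_j\ge U_j\ge0$, and hence $Z_j\ge U_j$. This completes the induction. In particular $Z_j\ge0$ for all $j$, which is the lemma. □
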